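# Learning the Graph from One Snapshot of Social Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a weak graph, the beliefs of the receiving agents are driven by sending sub-networks. Matta, Bordignon, Santos and Sayed recovered the aggregate influence of each sender from these beliefs, under a rank condition that requires at least as many hypotheses as senders. We show that the beliefs of the population at a *single time instant* disclose the individual links, and we determine when this happens. Consider $n$ receiving agents, each following one sender and $d$ random peers, with weights that contain $q$ unknown real parameters. Let $r+1$ be the rank appearing in their condition. An agent's peers, sender and weights can be recovered from one snapshot at time $n^\tau$ if $(r-q)\tau>d$. If $(r-q)\tau<d$ and a noise condition holds, not one of its peers can be guessed, even when the rest of the network is revealed. The estimator observes no sender and knows no likelihood. The proof rests on an anti-concentration bound for influence vectors that holds at every polynomially small scale.

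## 1. Introduction and Related Work

In non-Bayesian social learning, agents alternate between a private Bayesian update and a combination of their neighbors' beliefs [3], [4]. When the graph is only weakly connected, some sub-networks send information without receiving any, and they determine what the other agents come to believe [5], [6].

Matta, Bordignon, Santos and Sayed [1], [2] posed the inverse problem: what do the beliefs of receiving agents reveal about the graph, when the senders are not observed? They showed that the decay rates of an agent's beliefs are linear in the *aggregate* influences of the $S$ senders on that agent. If the senders' models are known, these influences can be computed when a certain matrix has rank $S$. This requires $H\ge S$, where $H$ is the number of hypotheses, and it fails for a natural Gaussian model whenever $S>2$. The individual links remain hidden behind the aggregates.

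Existing methods for individual links use more data. The algorithm of [7] follows the beliefs of all agents over time, and the methods of [8], [9] use time series from part of the network. The closest work is that of Wai, Scaglione and Leshem [10], from whom we take the idea of reading one agent's links off a steady-state equation. Their guarantee calls for stubborn agents with known opinions, numbering at least about twice the largest degree, and for at least as many separate discussions.

We consider one discussion, unobserved senders, and one poll of the receivers. For a random receiving graph of bounded degree, we prove that an agent's links pass from undetectable to recoverable at time

$$T=n^{d/(r-q)} .\tag{1}$$

The rank in [1] therefore controls how long the observer must wait. With known weights, two hypotheses suffice for any number of senders. With diverse models, recovery in polynomial time is possible exactly when $\min(H,S)\ge q+2$, so additional senders can help.

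That one precise measurement can determine a discrete vector is known in regression [11], where all-or-nothing transitions also occur [12]. There, the design is independent of the unknown. Here, the beliefs that play the role of the design are produced by the unknown graph. Tree approximations such as [13] describe quantities of this kind at coarse scales, whereas we need scales as small as $n^{-d}$. We reach them through Cauchy–Schwarz decoupling, used for polynomials in independent variables in [14], [15]. The new ingredient is a construction of chains of rewirings whose joint effect has any prescribed polynomially small size.

## 2. Background and Problem Setting

Starting from uniform beliefs on $\{1,\dots,H\}$, agent $k$ observes $\xi_{k,i}$ at time $i$ and computes

$$\psi_{k,i}(\theta)\propto\mu_{k,i-1}(\theta)L_k(\xi_{k,i}|\theta),\qquad \mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{a_{\ell k}},$$

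where $A=[a_{\ell k}]$ is left-stochastic. Let $\lambda_{k,i},z_{k,i}\in\mathbb R^{H-1}$ have entries $\log\frac{\psi_{k,i}(1)}{\psi_{k,i}(\theta)}$ and $\log\frac{L_k(\xi_{k,i}|1)}{L_k(\xi_{k,i}|\theta)}$, for $\theta\ge2$. Then

$$\lambda_{k,i}=\sum_\ell a_{\ell k}\lambda_{\ell,i-1}+z_{k,i},\qquad\lambda_{k,0}=0.\tag{2}$$

There are $S\ge2$ fixed sending sub-networks, or *senders*. Each is strongly connected, has a self-loop, and listens to no outside agent. The receivers are numbered $1,\dots,n$, and $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$.

**Assumption 1 (Data).** The data are i.i.d. over time and independent of the graph, and $\mathbb E\exp(|z_{k,i}|/C)\le2$ for all agents. The agents of sender $s$ share a data distribution $f^{(s)}$ and likelihoods $L^{(s)}$. With $D_{\theta s}=D[f^{(s)}\|L^{(s)}(\theta)]$, the drifts $\bar z_s=(D_{\theta s}-D_{1s})_{\theta\ge2}$ are pairwise distinct. □

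Dependence across agents is allowed. Let $r\ge1$ be the dimension of the affine hull of the drifts. The matrix $C_k$ of [1] consists of differences of rows of $D$ and a row of ones, so

$$r=\operatorname{rank}(C_k)-1 .$$

**Assumption 2 (Receiving graph).** Receiver $k$ has a *type* $(d_k,\mathcal B_k)$ from a fixed finite list, and each type is carried by at least $cn$ receivers. Here $3\le d_k\le\Delta$, and $\mathcal B_k$ is a compact convex set, of dimension $q_k$, of probability vectors $(b_0,\dots,b_{d_k})$ with entries at least $\kappa>0$.

Receiver $k$ has a uniformly random sender $\sigma_k$ and a uniformly random list $P_k$ of $d_k$ distinct other receivers, its *peers*. All these choices are independent. It keeps a self-weight $\alpha_k\le\alpha<1$. It divides the remaining weight, in proportions $b_k\in\mathcal B_k$, between a designated agent of $\sigma_k$ (share $b_{k0}$) and its peers (shares $b_{k1},\dots,b_{kd_k}$). □

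The $\alpha_k$ and $b_k$ are arbitrary and unknown. The equal-weight rule used in the experiments of [2] has $q_k=0$. Equal weights on peers with unknown attention to the sender give $q_k=1$. Unrestricted shares give $q_k=d_k$.

Let $x_k\in\mathbb R^S$ collect the aggregate influences on receiver $k$, as in [1]. Thus $x_k(s)$ is the probability that the *backward chain*, which moves from $j$ to $\ell$ with probability $a_{\ell j}$, ends in sender $s$ when started at $k$. Put $X=[x_1,\dots,x_n]$. First-step analysis gives

$$XM_k=b_{k0}\,e_{\sigma_k},\qquad M_k\triangleq e_k-\sum_{j=1}^{d_k}b_{kj}\,e_{P_k(j)}\in\mathbb R^n .\tag{3}$$

The observer sees only the **snapshot**

$$\Lambda=[\lambda_{1,T},\dots,\lambda_{n,T}],\qquad T=\lceil n^\tau\rceil,\quad\tau>0 .$$

Let $p^{(s)}$ be the Perron vector of sender $s$, and let $W_i$ be the matrix with $s$-th column $\sum_{t\le i}\sum_\ell p^{(s)}_\ell z_{\ell,t}$. Write $W=W_T=[w_1,\dots,w_S]$. This matrix is independent of the receiving graph. Call $W$ *typical* if $\|W\|\le CT$, its columns are at least $cT$ apart, and its restriction to $\mathbf 1^\perp$ has at least $r$ singular values above $cT$.

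**Lemma 1 (Structure of the Snapshot).** Given the graph, $\mathbb E|\lambda_{k,i}-W_ix_k|^2\le C$ for all receivers $k$ and times $i$. With probability tending to one, $W$ is typical and $\max_k|\lambda_{k,T}-Wx_k|\le C\log n$.

*Proof.* By (2),

$$\lambda_{k,i}-W_ix_k=\sum_{t=0}^{i-1}\sum_\ell[A^t-A^\infty]_{\ell k}\,z_{\ell,i-t}.$$

At each step, the backward chain leaves the receivers with probability at least $(1-\alpha)\kappa$. It then mixes geometrically inside a fixed sender. Hence $\sum_\ell|[A^t-A^\infty]_{\ell k}|\le Ce^{-ct}$. Both bounds follow, because all $|z_{\ell,i}|$ with $i\le T$ are at most $C\log n$ with probability tending to one. Typicality follows from $w_s/T\to\bar z_s$. ■

## 3. Topology Learning

A *candidate* for receiver $k$ is a vector $v=e_k-\sum_{j\ge1}b_je_{P(j)}$, where $b\in\mathcal B_k$ and $P$ lists $d_k$ distinct other receivers. Put

$$\beta(v)=\mathbf 1^\top v=b_0,\qquad\delta(v)=\|v-M_k\|_1 .$$

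A candidate with the wrong set of peers has $\delta(v)\ge\kappa$. We say that $v$ *fits* $y\in\mathbb R^{H-1}$ within $\rho$ if $|\Lambda v-\beta(v)y|\le\rho$. By (3) and Lemma 1, the true candidate $M_k$ fits $w_{\sigma_k}$ within $C\log n$.

At resolution $1/T$ there are about $n^{d_k}T^{q_k}$ candidates. If each wrong one fits with probability about $T^{-r}$, the critical exponent should be

$$\tau_k\triangleq\frac{d_k}{r-q_k}\quad\text{if }q_k<r,\qquad\tau_k\triangleq\infty\quad\text{otherwise}.$$

The next lemma supplies this probability bound. Call the graph of peer links *$t$-sparse* if every set of $j\le t$ receivers spans at most $j$ links and no receiver has more than $\log n$ followers. Call candidates $v_1,\dots,v_p$ for $k_1,\dots,k_p$ *$t$-separated* if, whenever $i'<i$, agent $k_i$ is at undirected distance greater than $t$ from the support of $v_{i'}$.

**Lemma 2 (Anti-Concentration).** Fix $p\ge1$ and $\varepsilon>0$. There is a constant $t$ such that the following holds for large $n$. Condition on a typical $W$ and on the lists and senders of distinct receivers $k_1,\dots,k_p$. Let $v_i$ be a candidate for $k_i$ with $\delta(v_i)>0$, let $y_i\in\mathbb R^{H-1}$, and let $\rho\ge1$. Then

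$$\mathbb P\big[\text{$t$-sparse, $t$-separated, and }|WXv_i-y_i|\le\rho\text{ for all }i\big]\le n^\varepsilon\prod_{i=1}^p\Big(\frac{\rho}{\delta(v_i)T}\Big)^r .$$

*Proof.* See Appendix A. ■

The estimator uses *net candidates*, whose weights come from a fixed maximal $1/T$-separated subset of $\mathcal B_k$. Let $\mathcal K$ be the set of receivers of one type with the smallest $\tau_k$, and let $\varepsilon>0$ be small.

1. *Locate the senders.* Call $y\in\mathbb Z^{H-1}$, with $|y|\le T\log n$, *popular* if at least $n/\log n$ agents in $\mathcal K$ have a net candidate that fits $y$ within $\log^2n$. Choose a maximal family $\{\hat w_s\}$ of popular points with mutual distances greater than $\sqrt T$.
2. *Read the links.* For each $k$, return any net candidate $v$ and index $s$ such that $v$ fits $\hat w_s$ within $n^{2\varepsilon}$.

This takes time polynomial in $n$. It uses only $\Lambda$, $T$, $r$ and the types.

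**Theorem 1 (Recovery from One Snapshot).** Let Assumptions 1 and 2 hold, let $\tau>\min_k\tau_k$, and let $\varepsilon$ be small enough. Up to one global renaming of the senders:

i) Uniformly over $k$ with $\tau_k<\tau$, with probability tending to one, the estimator returns the peers of $k$, its sender, and the shares of all these links with error at most $n^{-\varepsilon}$.

ii) If $(r-q_k)\tau>d_k+1$ for all $k$, then with probability tending to one this holds for all receivers simultaneously. Solving (3) then gives every $x_k$ with error $O(n^{-\varepsilon})$.

*Proof.* See Appendix B. ■

The proof shows that $\hat w_s/T\to\bar z_s$, so the senders can be named when $D$ is known. There is no conflict with the necessary condition $H\ge S$ of [1], which concerns the decay rates of one agent taken alone.

The converse requires a condition on the noise in the snapshot.

**Assumption 3 (Noisy snapshot).** The restriction of $W$ to $\mathbf 1^\perp$ has rank at most $r$. All vectors $z_{k,i}$ lie in a common affine space $z^\circ+\mathcal V$. The receivers' vectors are mutually independent and independent of the senders' data. For each receiver, $D[\operatorname{law}(z_{k,i}+y)\|\operatorname{law}(z_{k,i})]\le C|y|^2$ for all $y\in\mathcal V$. □

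**Theorem 2 (No Link Is Detectable Earlier).** Let Assumptions 1–3 hold, let $\tau<\tau_k$, and draw $b_k$ uniformly from $\mathcal B_k$. Give the observer the snapshot, the whole network except $(P_k,b_k)$, all data of the senders, and all data of the receivers before time $T$. Then the probability that any guessed agent is a peer of $k$ tends to zero.

*Proof.* See Appendix C. ■

### 3.1. Structured Gaussian Models

In the first model of [1], all agents use unit-variance Gaussian likelihoods with means $\mathsf m_\theta$, and the senders draw data from distinct members of this family. Then

$$z_{k,i}(\theta)=(\mathsf m_1-\mathsf m_\theta)\,\xi_{k,i}-\tfrac12(\mathsf m_1^2-\mathsf m_\theta^2).$$

These vectors lie on one line, so $r=1$. Assumption 3 holds when the receivers have independent unit-variance Gaussian data.

With known weights, the threshold is $T=n^{d_k}$ for every $H$ and $S$. For $\tau>\Delta+1$, the whole graph and all influences are recovered, including the cases $S>2$ that the method of [1] cannot resolve. One unknown real parameter, however, makes an agent's peers undetectable at every polynomial time.

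### 3.2. Diversity Models

In the second model of [1], the entries of $D$ have a joint density. The $(H-1)\times(S-1)$ matrix with columns $\bar z_s-\bar z_1$ is a surjective linear image of $D$, so it has full rank almost surely. Hence $r=\min(H,S)-1$, and the rank condition in Assumption 3 is automatic. The rest of that assumption holds, for example, when the receivers' vectors $z_{k,i}$ are independent Gaussians with uniformly nondegenerate covariances. The critical exponent is

$$\tau_k=\frac{d_k}{\min(H,S)-1-q_k}\qquad\text{if }\min(H,S)\ge q_k+2,$$

and it is infinite otherwise.

## 4. Illustrative Example

Take $S=10$ senders and $d_k=4$ peers. The table gives the critical times implied by Theorems 1 and 2. "None" means that no polynomial time suffices.

| Model | $r$ | Equal weights | Unknown attention to sender | Unrestricted shares |
|---|---|---|---|---|
| Structured Gaussian | 1 | $n^4$ | none | none |
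| Diversity, $H=2$ | 1 | $n^4$ | none | none |
| Diversity, $H=3$ | 2 | $n^2$ | $n^4$ | none |
| Diversity, $H=6$ | 5 | $n^{4/5}$ | $n$ | $n^4$ |
| Diversity, $H=10$ | 9 | $n^{4/9}$ | $n^{1/2}$ | $n^{4/5}$ |

Only the last row satisfies the rank condition of [1].

## 5. Conclusion

The aggregate influences over a weak graph encode its individual links. One log-belief vector carries about $r\log T$ nats, while an agent's peers and weights cost $d\log n+q\log T$. Recovery switches from nothing to everything for that agent when the first quantity exceeds the second.

The results concern random graphs of bounded degree in which every receiver has a link to a sender, and they require accurate log-beliefs. The condition for recovering all agents simultaneously is proved only to be sufficient. Recovering links through agents who are not polled remains open.

## Appendix A. Proof of Lemma 2

The *walk* moves from receiver $j$ to its $h$-th peer with probability $b_{jh}$ and stops with probability $b_{j0}$. Let $g(j,u)$ be the probability that the walk from $j$ stops at $u$. By (3), $x_j=\sum_ug(j,u)e_{\sigma_u}$. For $\omega\in\mathbf 1^\perp\subset\mathbb R^S$, we use the norm $\|\omega\|=\max_s\omega(s)-\min_s\omega(s)$.

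To *expand* an agent is to draw its list, one entry at a time. An entry that has been seen before is a *collision*. Any other entry becomes a child of the expanded agent. This produces trees. The weight $\mathrm{wt}(u)$ of a tree vertex is the product of the shares on the path from its root. Each step multiplies the weight by a factor in $[\kappa,1-\kappa]$.

**Lemma 3 (Fourier Decay).** Fix integers $B,m\ge1$ and reals $\varepsilon,C_0>0$. Let $E,F$ be disjoint sets of receivers with $|E|+|F|\le m$. Condition on the lists and senders of the agents in $E$, and suppose their peers lie in $E\cup F$. Let $\omega_j\in\mathbf 1^\perp$, $j\in F$, satisfy

$$n^\varepsilon\le\Omega\triangleq\max_j\|\omega_j\|\le n^{C_0},\qquad\sum_j\|\omega_j\|\ge(8B+1)\Omega .$$

Then, for large $n$, the variable $\Phi=\sum_{j\in F}\omega_j^\top x_j$ satisfies $|\mathbb Ee^{\mathrm i\Phi}|\le n^{-B}$.

*Proof.* Put

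$$R=\Big\lfloor\frac{\log n}{8\log\Delta}\Big\rfloor,\qquad\eta=(2m\Omega)^{-1/(K+1)} .$$

Choose the constant $K\ge1$ so large that $(1-\kappa)^R\le\eta^2$ for all $\Omega\le n^{C_0}$ and large $n$. Note that $\eta\le n^{-\varepsilon/(K+1)}$.

*Step 1: exploration.* Regard $E$ as expanded and $E\cup F$ as seen. Grow a tree from each root in $F$, in three stages.

(a) Expand all vertices of depth less than $\lceil2\log\log n\rceil$.

(b) From each vertex at that depth, grow a *ray* by expanding the current vertex and moving to the first entry of its list. Abandon the ray if that entry is a collision. For $h=1,\dots,K+1$, the first vertex of the ray with weight at most $\eta^h$ is its $h$-th *mark*. The ray ends at its last mark, the *terminal*. The first $K$ marks are *switches*. At a switch, draw two independent lists, numbered 0 and 1, and continue the ray through list 1. An unrevealed fair bit decides which list is the true one.

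(c) Repeat $R$ times: expand every agent that has been seen but not expanded.

Finally, draw all remaining lists. An agent is declared a switch before its own lists are drawn, so the true lists have the correct joint law. Given all drawn lists, the bits are independent and fair, and the senders outside $E$ remain independent and uniform.

For large $n$, the marks on a ray are distinct, and the $h$-th has weight in $(\kappa\eta^h,\eta^h]$. Rays have length $O(\log n)$, so stages (a) and (b) see polylogarithmically many agents. Stages (a)–(c) thus make at most $n^{1/4}$ draws, each a collision with conditional probability at most $3n^{-3/4}$. More than $2B$ collisions occur with probability at most $(3n^{-1/2})^{2B+1}=o(n^{-B})$. Fix all lists, and assume there are at most $2B$ collisions in these stages.

*Step 2: a clean tree with a large coefficient.* Call a tree and its root *dirty* if the tree contains an endpoint of a collision link, and *clean* otherwise. At most $4B$ roots are dirty. By stage (c), the first $R$ steps of a walk from a root or a mark use only explored links. During these steps, the walk can enter a clean tree only at its root, and afterwards it can only move down that tree.

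Fix the bits in the dirty trees. For a clean root $o$, set

$$\hat\omega_o=\omega_o+\sum_{j\text{ dirty}}\omega_j\,\mathbb P[\text{the walk from $j$ visits $o$ within $R$ steps}].$$

These vectors do not depend on the remaining bits. For a given $j$, the events are disjoint across clean roots. Therefore

$$\sum_{o\text{ clean}}\|\hat\omega_o\|\ge\sum_{j\in F}\|\omega_j\|-2\cdot4B\,\Omega\ge\Omega .$$

Choose a clean root $o$ with $\Omega/m\le\|\hat\omega_o\|\le m\Omega$, and fix the bits in all other trees. From now on, marks refer to the tree of $o$. This tree has $J\ge\log^2n$ complete rays, with $J$ polylogarithmic. Let $u_i$ be the terminal of ray $i$ and $\zeta_{hi}$ the bit of its $h$-th switch. Call the $h$-th switches of all rays *block* $h$.

Let $\pi_j$ be the probability that the walk from $j\in F$ reaches $o$ before any mark. It does not depend on $\zeta$. A walk lasts more than $R$ steps with probability at most $\eta^2$, so

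$$\sum_{j\in F}\pi_j\omega_j=\hat\omega_o+o(\Omega).\tag{4}$$

*Step 3: walks through all blocks.* Split a walk from $F$ into *hops*, each ending at the next visit to a mark. The first hop is *regular* if the walk reaches $o$ and, from its first visit there, descends the tree to a first mark. A later hop is regular if it follows a ray from one mark to the next.

Every hop of at most $R$ steps is regular. Thus, from any root or mark, an irregular hop has probability at most $\eta^2$. The probability of completing any hop is at most $\gamma\triangleq2J\eta/\kappa$.

A walk that visits all $K$ blocks and stops at $u_i$ makes at least $K+1$ hops. If all its hops are regular, it follows ray $i$ and stops on arrival at $u_i$. Otherwise, one of its first $K+2$ hops is irregular, since there is no regular hop from a terminal. The latter case has probability at most $(K+2)\gamma^K\eta^2=o(\eta^{K+1})$. Uniformly in $\zeta$, we obtain

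$$\mathbb P[\text{the walk from $j$ visits all blocks and stops at }u_i]=\pi_j\,\mathrm{wt}(u_i)\,b_{u_i0}\prod_{h=1}^K\zeta_{hi}+o(\eta^{K+1}).\tag{5}$$

*Step 4: decoupling.* Take two independent copies $\zeta^0,\zeta^1$ of the bits. For $\iota\in\{0,1\}^K$, let $\zeta^\iota$ use copy $\iota_h$ in block $h$. Define $\partial f=\sum_\iota(-1)^{|\iota|}f(\zeta^\iota)$. Applying Cauchy–Schwarz once per block, and Jensen's inequality to the senders $\sigma$, gives

$$|\mathbb Ee^{\mathrm i\Phi}|^{2^K}\le\mathbb E_{\zeta^0,\zeta^1}\big|\mathbb E_\sigma e^{\mathrm i\,\partial\Phi}\big| .\tag{6}$$

Here $\partial\Phi=\sum_u\Psi_u(\sigma_u)$, with $\Psi_u=\sum_j\partial g(j,u)\,\omega_j$.

A path that misses block $h$ has a probability independent of the bits in that block, so it contributes nothing to $\partial g$. Since $\Omega\eta^{K+1}=1/(2m)$, equations (4) and (5) yield

$$\Psi_{u_i}=\hat\omega_o\,\mathrm{wt}(u_i)\,b_{u_i0}\prod_{h=1}^K(\zeta^0_{hi}-\zeta^1_{hi})+o(1).$$

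The product equals $\pm1$ with probability $2^{-K}$, independently across rays. In that event,

$$\frac{\kappa^2}{2m^2}-o(1)\le\|\Psi_{u_i}\|\le\frac12+o(1).$$

As $\sigma_{u_i}$ is uniform, this implies $|\mathbb E_\sigma\exp(\mathrm i\Psi_{u_i}(\sigma_{u_i}))|\le1-c$. By independence of the senders, the right side of (6) is at most $(1-c2^{-K})^J\le e^{-c'\log^2n}$. Adding the probability discarded in Step 1 proves the lemma. ■

We next exclude exact local identities other than the true one. Call a set of links *sparse* if any $j$ agents span at most $j$ of them.

**Lemma 4 (Rigidity).** Suppose the links from a set $E$ of receivers to their peers are sparse, and $k\in E$. Let $v=e_k-f$, where $f\ge0$, $f_k=0$, and $f$ has at most $d_k$ nonzero entries. If $v=\sum_{u\in E}c_uM_u$, then $v=M_k$.

*Proof.* Set $c_j=0$ outside $E$, and let $b(u,j)$ be the share that $u$ gives to $j$. Then

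$$c_j=v_j+\sum_uc_u\,b(u,j),\qquad v_j\le0\ \text{ for }j\ne k.\tag{7}$$

Let $U^+$ and $U^-$ be the sets where $c$ is positive and negative. Let $Z\subseteq U^+$ consist of the agents not reachable from $k$ by a directed path contained in $U^+$. Then $k\notin Z$, and every follower in $U^+$ of an agent of $Z$ is itself in $Z$. Summing (7) over $Z$ gives $\sum_Zc_j\le(1-\kappa)\sum_Zc_j$, so $Z$ is empty.

Consequently, $k$ and the links out of $U^+$ form a connected graph. Its number of links minus its number of agents is at least $-1$. By (7), every peer of an agent in $U^-$ belongs to this graph or to $U^-$. Adding the links out of $U^-$ therefore adds at least $3|U^-|$ links and at most $|U^-|$ agents. Sparsity forces $U^-=\emptyset$.

Since $v\ne0$, the set $U^+$ is nonempty and contains $k$. Every peer $j\notin U^+$ of an agent in $U^+$ has $v_j<0$, so there are at most $d_k$ such peers. Sparsity gives $\sum_{u\in U^+}d_u\le|U^+|+d_k$. All degrees are at least 3, so $U^+=\{k\}$. Finally, $v_k=1$ gives $v=M_k$. ■

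*Proof of Lemma 2.* Fix integers $B>pr(\tau+1)$ and $h$ with $\kappa3^h\ge8B+1$. Put $\nu_i=(v_i-M_{k_i})/\delta(v_i)$.

*Step 1: a bounded exploration.* Start with $E=\{k_1,\dots,k_p\}$. Let $F$ contain the other agents in the supports of the $v_i$ and $M_{k_i}$. In one *round*, grow a tree from each agent of $F$, expanding every vertex whose weight exceeds $\kappa^h$. Then let $E$ be the set of all expanded agents, and $F$ the set of seen but unexpanded agents.

Stop after the first round without collisions, or after $p(2\Delta+1)+1$ rounds. The number of agents seen is bounded by a constant $t$.

Let $\mathcal A$ be the event that the explored links are sparse and connect no $k_i$ to the support of a $v_{i'}$ with $i'<i$, ignoring directions. The event in the lemma implies $\mathcal A$. The number of links minus the number of seen agents starts at no less than $-p(2\Delta+1)$, and it increases by one at each collision. Hence, on $\mathcal A$, the last round has no collision. Condition on an outcome in $\mathcal A$ and on the senders of $E$.

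*Step 2: linear independence.* The vectors $M_u$, $u\in E$, restricted to the coordinates in $E$, form a strictly diagonally dominant matrix. Thus there is a unique $\nu_i'$ supported on $F$ with

$$\nu_i-\nu_i'\in\mathcal M\triangleq\operatorname{span}\{M_u:u\in E\}.$$

By (3), $X\nu_i-X\nu_i'$ is constant under our conditioning.

We claim that the $\nu_i'$ are linearly independent. Otherwise, a nontrivial combination of the $\nu_i$ lies in $\mathcal M$. Let $i$ be the largest index that occurs, and let $\Gamma$ be the explored component of $k_i$. This component misses the supports of the earlier $\nu_{i'}$, and each $M_u$ is supported either inside or outside it. So the restriction of $\nu_i$ to $\Gamma$ lies in $\mathcal M$. There are two cases.

- If $v_i$ has the wrong peers, Lemma 4 shows that its restriction to $\Gamma$ equals $M_{k_i}$. This is impossible, since both $v_i$ and $M_{k_i}$ have exactly $d_{k_i}+1$ nonzero entries.
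- If $v_i$ has the right peers, then $\nu_i$ is supported on $P_{k_i}$. Adding a small nonzero multiple of $\nu_i$ to $M_{k_i}$ contradicts Lemma 4.

This independence is uniform. Up to renaming agents, there are finitely many explored graphs and candidate lists. For each, the argument applies to all shares in the compact sets $\mathcal B_u$. In the second case it also applies to every unit vector $\nu_i$ supported on $P_{k_i}$, and in the first case $\delta(v_i)\ge\kappa$. By continuity and compactness, the singular values of $[\nu_1',\dots,\nu_p']$ lie in a fixed interval $[c,C]$.

*Step 3: Fourier inversion.* For frequencies $\varphi_1,\dots,\varphi_p\in\mathbf 1^\perp$, we have

$$\sum_i\varphi_i^\top X\nu_i=\text{const}+\sum_{j\in F}\omega_j^\top x_j,\qquad\omega_j=\sum_i\nu_i'(j)\,\varphi_i .$$

By Step 2, $\max_j\|\omega_j\|$ is comparable to $|\varphi|$.

The last round had no collision. It therefore replaced the coefficient of each root by at least $3^h$ multiples of that coefficient, with factors in $(\kappa^{h+1},\kappa^h]$. Considering the largest root coefficient shows that

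$$\sum_j\|\omega_j\|\ge\kappa3^h\max_j\|\omega_j\|\ge(8B+1)\max_j\|\omega_j\|.$$

Lemma 3, with $m=t$, now bounds the joint characteristic function by $n^{-B}$ whenever $n^{\varepsilon/(2pr)}\le|\varphi|\le n^{\tau+1}$.

We use Esseen's inequality [16, Ch. 7]. If $Y\in\mathbb R^N$ has characteristic function $\chi$, then any box with side lengths $l_1,\dots,l_N$ has probability at most

$$C_N\prod_jl_j\int_{|\varphi_j|\le1/l_j}|\chi(\varphi)|\,d\varphi .$$

The number $\mathbf 1^\top X\nu_i=\mathbf 1^\top\nu_i$ is constant, and $W$ is typical. Hence $|WXv_i-y_i|\le\rho$ confines $r$ fixed orthonormal coordinates of $X\nu_i$ in $\mathbf 1^\perp$ to fixed intervals of length $C\rho/(\delta(v_i)T)$. Apply the inequality with $N=pr$. The low frequencies contribute $O(n^{\varepsilon/2})$ to the integral, and the others contribute $O(n^{pr(\tau+1)-B})$. This proves the lemma. ■

## Appendix B. Proof of Theorem 1

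For fixed $t$, the graph is $t$-sparse with probability tending to one. Indeed, the expected number of sets of $j\le t$ agents spanning $j+1$ links is at most $n^j(j^2\Delta/(n-1))^{j+1}=O(1/n)$. A given receiver has at least $j$ followers with probability at most $\Delta^j/j!$, which is $o(1/n)$ for $j\ge\log n$. We discard the failure of sparsity and of the event in Lemma 1.

Consider an agent with $d_k=d$ and $q_k=q<r$. It has $O(n^dT^q)$ net candidates. For $\delta\ge1/T$, only $O((\delta T)^q)$ of them have the right peers and $\delta(v)\le\delta$. Summing over dyadic ranges gives, for $\delta_0\ge1/T$,

$$\sum_{v:\ \delta(v)\ge\delta_0}(\delta(v)T)^{-r}\le C\big(n^dT^{q-r}+(\delta_0T)^{q-r}\big).\tag{8}$$

*Locating the senders.* Take $\varepsilon<\tau/4$ so small that $n^dT^{q-r}\le n^{-\varepsilon}$ for the type defining $\mathcal K$. Fix a lattice point $y$. Call a net candidate *spurious* if

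$$\delta(v)\ge n^\varepsilon/T\qquad\text{and}\qquad|WXv-\beta(v)y|\le2\log^2n .$$

Fix $p>(H(\tau+1)+2)/\varepsilon$, and take $t$ from Lemma 2 with its exponent set to 1. By that lemma and (8), the expected number of $t$-separated $p$-tuples of spurious candidates for agents in $\mathcal K$, on the sparse event, is at most $n^{1+p-p\varepsilon+o(1)}$.

Suppose at least $n/(2\log n)$ agents in $\mathcal K$ have a spurious candidate, and select one for each. In a $t$-sparse graph, only polylogarithmically many agents lie within distance $t$ of a bounded set. Choosing agents successively therefore produces at least $(n/(3\log n))^p$ separated tuples. By Markov's inequality, this has probability at most $n^{1-p\varepsilon+o(1)}$.

There are at most $n^{H(\tau+1)}$ lattice points to consider. So, with probability tending to one, every popular $y$ is fitted within $\log^2n$ by some candidate with $\delta(v)<n^\varepsilon/T$. For that candidate, Lemma 1 and (3) give

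$$|\Lambda v-\beta(v)w_{\sigma_k}|\le Cn^\varepsilon,$$

and hence $|y-w_{\sigma_k}|\le Cn^\varepsilon$.

Conversely, with probability tending to one, each sender $s$ is followed by at least $cn$ agents of $\mathcal K$. Their nearest net candidates fit the lattice point nearest to $w_s$ within $C\log n$, so that point is popular. The columns $w_s$ are at least $cT$ apart. The first step therefore returns exactly one $\hat w_s$ per sender, with $|\hat w_s-w_s|\le Cn^\varepsilon$.

*Reading the links.* The net candidate nearest to $M_k$ fits $\hat w_{\sigma_k}$ within $n^{2\varepsilon}$, so the second step returns an answer. Any accepted pair $(v,s)$ satisfies

$$|WXv-\beta(v)w_s|\le2n^{2\varepsilon}.$$

Apply Lemma 2 with $p=1$, and (8) with $\delta_0=n^{-\varepsilon}$. Outside the events already discarded, the probability that a candidate with $\delta(v)\ge n^{-\varepsilon}$ is accepted is at most

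$$C\,n^{(3r+1)\varepsilon+d_k-(r-q_k)\tau}.\tag{9}$$

An accepted candidate with $\delta(v)<n^{-\varepsilon}$ has the right peers and the stated accuracy. It also gives $|w_s-w_{\sigma_k}|=o(T)$, so $s=\sigma_k$.

For small $\varepsilon$, the bound (9) is $o(1)$ in case i) and $o(1/n)$ in case ii). Finally, the matrix with rows $M_k^\top$ has an inverse of $\ell_\infty$ operator norm at most $1/\kappa$, and so does its estimate. This gives the error bound for the $x_k$. ■

## Appendix C. Proof of Theorem 2

Write $d=d_k$ and $q=q_k$. Let $\mathcal O$ denote the information given to the observer other than the snapshot. Subtracting $iz^\circ$ from each $\lambda_{j,i}$, we may assume $z^\circ=0$. Let $y$ be $Wx_k$ rounded to the integer lattice of an orthonormal basis of $\mathcal V$. We first replace the snapshot by one that depends on $(P_k,b_k)$ only through $y$.

*Step 1: a surrogate snapshot.* Write $\lambda_{j,T}=m_j+z_{j,T}$ for each receiver $j$. Run (2) with the same data, but with the state of agent $k$ frozen at $y$ from time 0. Let $\tilde m_j$ be the resulting value of $m_j$ for $j\ne k$, and set $\tilde m_k=y$. Then $\tilde m$ is a function of $(\mathcal O,y)$.

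Let $f_t(j)$ be the probability that the backward chain from $j\ne k$ first reaches $k$ at step $t$. By linearity,

$$m_j-\tilde m_j=\sum_{t=1}^Tf_t(j)\,(\lambda_{k,T-t}-y).$$

Given the graph, Lemma 1 implies $\mathbb E|\lambda_{k,T-t}-y|^2\le C(t+1)^2$ and $\mathbb E|m_k-y|^2\le C$.

To bound $f_t(j)$, reveal lists as the chain meets them. Realize part of its exit probability by independent coins, each sending it to a sender with probability $(1-\alpha)\kappa$. Reaching $k$ first at step $t$ requires $t$ failed coins, and requires one of at most $t$ newly revealed lists to contain $k$. Therefore

$$\mathbb Ef_t(j)\le\big(1-(1-\alpha)\kappa\big)^t\,\frac{t\Delta}{n-1}.$$

Since $\sum_tf_t(j)\le1$, Cauchy–Schwarz gives $\mathbb E\sum_j|m_j-\tilde m_j|^2\le C$.

Let $\mathbb Q$ be the joint law of $\mathcal O$, $(P_k,b_k)$ and the surrogate snapshot $(\tilde m_j+z_{j,T})_j$. Let $\mathbb P$ be the corresponding law with the true snapshot. The differences $m_j-\tilde m_j$ lie in $\mathcal V$, so Assumption 3 gives $D[\mathbb P\|\mathbb Q]\le C$. For any event $\mathcal E$,

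$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le D[\mathbb P\|\mathbb Q]+\log2 .$$

It thus suffices to show that the guess succeeds with vanishing probability under $\mathbb Q$.

*Step 2: the rounded value does not reveal a peer.* Let $(P',b')$ be a conditionally independent copy of $(P_k,b_k)$ given $(\mathcal O,y)$. Under $\mathbb Q$, the probability of success is at most

$$\mathbb E\max_j\mathbb P[j\in P_k\mid\mathcal O,y]\le\mathbb P[P_k\cap P'\ne\emptyset]^{1/2}.\tag{10}$$

Given $\mathcal O$, the value of $y$ partitions the possible pairs $(P,b)$ into classes. The copy is drawn from the prior restricted to the true class. For typical $W$, the rank condition in Assumption 3 shows that there are $O(T^r)$ classes. Hence, for any fixed $\varepsilon>0$, the true class has prior mass at least $n^{-\varepsilon}T^{-r}$ with probability tending to one.

Let $v$ be a candidate in the true class, and let $X'$ be the influence matrix when $v$ replaces $M_k$. The two walks agree until they reach $k$, so $x_j-x_j'$ is a multiple of $x_k-x_k'$, with factor in $[0,1]$. Thus $|W(x_j-x_j')|\le C$ for all $j$. Since $X'v=\beta(v)e_{\sigma_k}$, we obtain

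$$|WXv-\beta(v)w_{\sigma_k}|\le C .$$

Apply Lemma 2 with $p=1$, conditionally on $(P_k,b_k,\sigma_k)$, and integrate over $v$ under the prior. This gives

$$\mathbb P[P_k\cap P'\ne\emptyset]\le o(1)+Cn^{2\varepsilon}T^r\;\mathbb E\int_{P\cap P_k\ne\emptyset}\min\{1,(\delta(v)T)^{-r}\}\,dv .$$

Candidates that overlap $P_k$ but have a different set of peers have prior mass $O(1/n)$ and satisfy $\delta(v)\ge\kappa$. They contribute $O(n^{-1}T^{-r})$ to the integral.

Candidates with the right peers and $\delta(v)\le\delta$ have prior mass $O(n^{-d}\delta^q)$. A dyadic sum bounds their total contribution by $O(n^{-d}T^{-\min(q,r)}\log T)$. Consequently,

$$\mathbb P[P_k\cap P'\ne\emptyset]\le o(1)+Cn^{2\varepsilon}\big(n^{-1}+n^{-d}\,T^{\max(r-q,0)}\log T\big).$$

Because $\tau<\tau_k$, this tends to zero for small $\varepsilon$. Together with (10) and Step 1, this proves the theorem. ■
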